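# Hidden convexity with coupled columns: a characterization for compact coefficient sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorissen, den Hertog and Reusken showed that problems in which convex functions have bilinear arguments can be made convex when the variables multiplying the coefficients are nonnegative and each column of coefficients is constrained separately. We drop both requirements: the columns may be coupled through any compact convex set, and the variables range over a polyhedron. We give a necessary and sufficient condition for such a block of coefficients to have a convex reformulation that is valid in every convex model containing it, and we state the reformulation. For blocks definable in an o-minimal structure, such as those described by polynomials and exponentials, we then prove a dichotomy. Either the domain splits into finitely many polyhedra on each of which the reformulation is exact, or the block has no mixed-integer convex representation and some instance has a feasible set with uncountably many components. When the coefficient matrix ranges over a polytope, the first case occurs exactly when every edge exposed by an admissible rank-one functional has a direction of rank one. We illustrate the results on a food basket model of the World Food Programme.

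**Keywords:** hidden convexity; bilinear optimization; variable coefficients; mixed-integer convex representability

**MSC classification:** 90C26, 90C25, 90C11

## 1 Introduction

A nonconvex problem is called hidden convex if it can be rewritten as a convex one (Ben-Tal and Teboulle 1996). Gorissen et al. (2022, Theorem 1) found a large class of such problems, which extends the generalized linear programs of Dantzig (1963). The objective and constraint functions are convex, and their arguments have the form $\sum_k a^k(z^k)x_k+b(z^{n+1})$. The problem becomes convex when the products $x_kz^k$ are taken as new variables.

This result needs $x\ge0$, and it needs the constraints on $z^1,\dots,z^{n+1}$ to be separate. The same separability underlies the convex duals of robust optimization problems (Gorissen et al. 2014, Zhen et al. 2021b). In this paper we determine what happens without these two assumptions. Three kinds of behavior occur, and all appear in the toy problem

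$$
\text{(T)}\quad \min_{x\in\mathbb R^2_+,\ z\in Z}\ f_0\big(x,(\bar A+z)x\big)\quad\text{s.t.}\quad f_i\big(x,(\bar A+z)x\big)\le0\quad\forall i\in[I],
$$

where $\bar A$ is fixed, $Z$ is a set of $2\times2$ matrices, and the $f_i$ are convex.

1. **One convex problem.** Let $Z$ consist of the matrices with entries in given intervals that are nondecreasing along rows and columns. The columns are coupled, yet (T) has a convex reformulation. The reason is that, for any weighting of the rows, a single $z$ is optimal for all $x$. We call this *alignment*.

   Alignment is the analogue of the simultaneous solvability property of Grand-Clément et al. (2024), who use it to replace coupled uncertainty sets by product sets in robust Markov decision processes. A related convexity condition governs the optimality of static solutions in two-stage robust optimization (Bertsimas et al. 2015). Lee (2026) characterizes when a matrix substitution in control gives a convex set, for coefficients in a linear subspace, and uses topology as an obstruction.

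2. **Finitely many convex problems.** Let $Z=\{z:\sum_{i,k}|z_{ik}|\le1\}$. Now (T) can have a disconnected feasible set, but it is hidden convex on each of the regions $x_1\ge x_2$ and $x_1\le x_2$. The classical result of this type is the orthant decomposition of Oettli and Prager (1964) for interval matrices. Extensions are known for particular dependencies between interval parameters (Hladík 2007), including parameters that enter through rank-one matrices (Popova 2014). For general compact sets, Xu et al. (2026) show that mixed-integer convex representability forces a finite union of convex sets. For our sets we prove that the pieces can be obtained by subdividing the $x$-space alone, and we give a criterion for their existence.

3. **No reformulation.** Let $Z$ consist of the symmetric matrices with entries in $[-1,1]$. Symmetry is known to produce curved solution sets (Alefeld et al. 2003). We show that (T) can then have uncountably many connected components. Moreover, this happens for every tame block (Section 3.1) that is not of the first two kinds.

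The contributions of this paper are the following:

1. For compact convex $Z$ with arbitrary coupling, alignment is necessary and sufficient for a convex reformulation of the block, which we give explicitly (Theorem 1).

2. A tame block has a mixed-integer convex representation if and only if its domain is a finite union of aligned polyhedra (Theorem 2). Tameness cannot be omitted.

3. For polytopes of matrices, this holds if and only if all active edges have rank one (Theorem 3). For boxes of parameters and problems without monotonicity restrictions, we also find the least number of convex pieces and of integer variables.

The negative statements concern reformulations that work for all objective and constraint functions. An individual instance may be convex for other reasons. The number of polyhedra may be exponential in the dimension.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e^l$ for a unit vector, and $\hat x=(x,1)\in\mathbb R^{n+1}$. Distances are Euclidean. The entrywise minimum and maximum are $\wedge$ and $\vee$. If $c$ is continuous on a compact set $Z$ and $\zeta\in\lambda Z$, the perspective $\lambda c(\zeta/\lambda)$ is $0$ for $\lambda=0$.

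## 2 General Framework

A *block* consists of a polyhedron $D\subseteq\mathbb R^n$ with nonempty interior, a nonempty compact convex set $Z\subset\mathbb R^r$, a cone $K=\{0\}^{m_1}\times\mathbb R_+^{m-m_1}$, and a continuous map $M=(a^1,\dots,a^n,b):Z\to\mathbb R^{m\times(n+1)}$. Put

$$F(x,z)=M(z)\hat x=\sum_{k\in[n]}a^k(z)x_k+b(z).$$

For each $x\in D$ we assume that the first $m_1$ components of $F(x,\cdot)$ are affine and the others are convex. An *instance* is a problem

$$
\begin{aligned}
\text{(CP)}\quad\min_{x\in D,\ z\in Z,\ w\in\mathbb R^q}\quad&f_0(x,F(x,z),w)\\
\text{s.t.}\quad&f_i(x,F(x,z),w)\le0\qquad\forall i\in[I],
\end{aligned}
$$

where each $f_i(x,y,w)$ is real-valued, convex, and nondecreasing in the last $m-m_1$ components of $y$. The two types of rows correspond to the affine and the monotone case of Gorissen et al. (2022).

For $P\subseteq D$ define

$$\Phi(x)=F(x,Z)+K,\qquad G_P=\{(x,y):x\in P,\ y\in\Phi(x)\},\qquad G=G_D.$$

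By monotonicity, (CP) amounts to minimizing $f_0(x,y,w)$ subject to $f_i(x,y,w)\le0$ and $(x,y)\in G$. A convex reformulation of the block is a description of $G$ as a projection of a convex set.

For $u\in K^*=\mathbb R^{m_1}\times\mathbb R_+^{m-m_1}$ let

$$\varphi_u(x)=\min_{z\in Z}u^TF(x,z).$$

This function is concave in $x$ on $\mathbb R^n$ and continuous in $(u,x)$. For $x\in D$ the set $\Phi(x)$ is closed and convex, so by separation

$$\Phi(x)=\{y:u^Ty\ge\varphi_u(x)\ \ \forall u\in K^*\}.\tag{1}$$

We call a nonempty convex set $P\subseteq D$ *aligned* if $\varphi_u$ is affine on $P$ for every $u\in K^*$. Equivalently, for every $u\in K^*$ there is a $z^u\in Z$ that minimizes $u^TF(x,\cdot)$ for all $x\in P$. Indeed, suppose $\varphi_u$ is affine on $P$, and take a minimizer $z^u$ at a relative interior point. Then $u^TF(\cdot,z^u)-\varphi_u$ is affine and nonnegative on $P$ and vanishes at that point, so it vanishes on $P$. The converse is immediate.

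In the following examples $D=\mathbb R^n_+$.

**Example 1** (separate columns). If $Z$ is a product and each column depends on its own factor, the columns can be minimized separately. Hence $D$ is aligned.

**Example 2** (difference constraints). Let $F(x,z)=zx$, where $z$ ranges over a nonempty set

$$Z=\{z\in\mathbb R^{m\times n}:\ \underline z\le z\le\bar z,\ \ z_{ik}-z_{jk}\le\sigma_{ij},\ \ z_{ik}-z_{il}\le d_{kl}\ \ \forall i,j,k,l\},$$

with $\sigma_{ij},d_{kl}\in\mathbb R\cup\{\infty\}$. We show that $D$ is aligned, using the lattice argument of Topkis (1978).

The set $Z$ is compact and closed under $\wedge$ and $\vee$, so we may take $\underline z$ and $\bar z$ to be its least and greatest elements. Superscripts denote columns. Let $S_k=\{s:\underline z^k\le s\le\bar z^k,\ s_i-s_j\le\sigma_{ij}\ \forall i,j\}$. Because

$$u^T(s\wedge s')+u^T(s\vee s')=u^Ts+u^Ts',\tag{2}$$

the minimizers of $u^Ts$ on $S_k$ form a compact lattice. Let $s^k$ be the least one.

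For finite $d_{kl}$ put $s'=s^l+d_{kl}\mathbf 1$. Since $\underline z,\bar z\in Z$, we have $s^k\wedge s'\in S_k$ and $s^k\vee s'\in S_l+d_{kl}\mathbf 1$. The second inclusion gives $u^T(s^k\vee s')\ge u^Ts'$, so by (2) the point $s^k\wedge s'$ is a minimizer on $S_k$. Thus $s^k\le s'$. Therefore $(s^1,\dots,s^n)$ lies in $Z$ and minimizes every column.

**Example 3** (nearby columns). Let $F(x,z)=\sum_kz^kx_k$, subject to $\|z^k\|\le\rho_k$ and $\|z^k-z^l\|\le d_{kl}$, for any norm, any $\rho\ge0$ and any metric $d$ on $[n]$. Every feasible $z$ satisfies $\|z^k\|\le\bar\rho_k:=\min_l(\rho_l+d_{kl})$, and $|\bar\rho_k-\bar\rho_l|\le d_{kl}$. If $s$ minimizes $u^Ts$ on the unit ball, then $z^k=\bar\rho_ks$ is feasible and minimizes every column. Hence $D$ is aligned.

Now let $P\subseteq D$ be a nonempty polyhedron. Write

$$P=\Big\{x:\hat x=\sum_{j\in[J]}\lambda_jv^j,\ \lambda\ge0\Big\},$$

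where each $v^j$ is a point of $P$ with a $1$ appended or a recession direction with a $0$ appended. Let $c^j(z)=M(z)v^j$. As in disjunctive programming (Balas 1979), we give each generator its own copy of $z$:

$$
\begin{aligned}
\text{(C)}\quad\min_{x,y,w,\lambda,\zeta}\quad&f_0(x,y,w)\\
\text{s.t.}\quad&f_i(x,y,w)\le0\quad\forall i\in[I],\ \text{ and (3)},
\end{aligned}
$$

$$\hat x=\sum_j\lambda_jv^j,\qquad y-\sum_j\lambda_jc^j\Big(\frac{\zeta^j}{\lambda_j}\Big)\in K,\qquad\lambda_j\ge0,\quad\zeta^j\in\lambda_jZ\quad\forall j\in[J].\tag{3}$$

Each $c^j$ is a pointwise limit of positive multiples of functions $F(x,\cdot)$ with $x\in P$. Its first $m_1$ components are therefore affine and the others are convex, so (C) is a convex problem.

**Theorem 1** *For a block and a nonempty polyhedron $P\subseteq D$, the following are equivalent:*

*(a) $P$ is aligned;*

*(b) $\sum_jc^j(Z)\subseteq\{\sum_jc^j(z):z\in Z\}+K$;*

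*(c) $G_P$ is the set of $(x,y)$ for which (3) has a solution;*

*(d) $G_P$ is convex;*

*(e) every instance, restricted to $x\in P$, has a connected or empty feasible set.*

*In that case (CP) restricted to $P$ and (C) have the same feasible pairs $(x,w)$ and the same optimal value. An optimal $(x,y,w)$ for (C) yields an optimal $(x,z,w)$ by solving the convex system $z\in Z$, $y-F(x,z)\in K$.*

**Proof.** (a)⇒(c). A point of $G_P$ with $y\in F(x,z)+K$ satisfies (3) with $\zeta^j=\lambda_jz$. Conversely, let (3) hold with $\zeta^j=\lambda_jz^j$ and $z^j\in Z$, and let $u\in K^*$. For each $z\in Z$ we have $u^T(M(z)-M(z^u))\hat x'\ge0$ for all $x'\in P$. The same inequality then holds for each $v^j$, so $z^u$ minimizes each $u^Tc^j$. Hence

$$u^Ty\ge\sum_j\lambda_ju^Tc^j(z^j)\ge\sum_j\lambda_ju^Tc^j(z^u)=\varphi_u(x),$$

and $y\in\Phi(x)$ by (1).

(c)⇒(b). Take all $\lambda_j$ equal and rescale.

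(b)⇒(a). The inclusion gives $\sum_j\min_Zu^Tc^j\ge\min_Z\sum_ju^Tc^j$. A minimizer of the sum therefore minimizes every term, and it serves as $z^u$.

(c)⇒(d). The constraints (3) are convex.

(d)⇒(e). The projection of the feasible set on $(x,w)$ is convex, because it is also the projection of $\{(x,y,w):(x,y)\in G_P,\ f_i(x,y,w)\le0\ \forall i\in[I]\}$. The fibers are convex subsets of $Z$. The feasible set is closed and $Z$ is compact, so the projection is a closed map. A closed continuous map with connected fibers and connected image has a connected domain.

(e)⇒(a). Suppose $\varphi_u$ is not affine on a segment $[x^0,x^1]\subseteq P$. By concavity it lies strictly above its chord on the open segment. The linear constraints

$$0\le w\le1,\qquad x=(1-w)x^0+wx^1,\qquad u^Ty\le(1-w)\varphi_u(x^0)+w\varphi_u(x^1)$$

then define an instance that is feasible exactly for $w\in\{0,1\}$, contradicting (e).

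The last two claims follow from (c) and the monotonicity of the $f_i$. ■

In Example 1 we have $\lambda=\hat x$, only the $k$-th factor of $\zeta^k$ matters, and (C) is the reformulation of Gorissen et al. (2022). Their theorem also allows unbounded sets for $z^{n+1}$ and for columns with $x_k>0$. Such terms can be kept outside the block and treated by their substitution, since (c) is an identity of sets and holds in any surrounding model.

The polyhedron $P$ may have many generators. They can often be avoided when

$$M(z)=M^0+\sum_{l\in[r]}z_lM^l.\tag{4}$$

Let $R(u)$ be the $r\times(n+1)$ matrix with rows $u^TM^l$, $l\in[r]$. The system in the next lemma is a relaxation of the kind introduced by Sherali and Alameddine (1992) and extended to nonlinear sets by Zhen et al. (2021a). Our exactness proof factors through a simplicial cone, a standard device also used by Leclère (2026).

**Lemma 1** *Assume (4), and assume that every normal cone of $Z$ is generated by linearly independent vectors, as for full-dimensional simple polytopes and ellipsoids. Let $P=\{x:(p^j)^T\hat x\ge0,\ j=0,\dots,J'\}$, with $p^0=e^{n+1}$, be aligned and have nonempty interior. Then $(x,y)\in G_P$ if and only if $x\in P$ and some $Y\in\mathbb R^{r\times(n+1)}$ satisfies*

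$$Yp^j\in\big((p^j)^T\hat x\big)Z\quad\forall j,\qquad y-M^0\hat x-\sum_{l\in[r]}M^lY^Te^l\in K.$$

**Proof.** For necessity take $Y=z\hat x^T$. For sufficiency fix $u\in K^*$, and let the $\nu^i$ be independent generators of the normal cone of $Z$ at $z^u$. This cone contains $-R(u)\hat x'$ for all $x'\in P$, and these $\hat x'$ span $\mathbb R^{n+1}$. Hence $-R(u)=\sum_i\nu^i(\mu^i)^T$, where $(\mu^i)^T\hat x'\ge0$ on $P$.

By Farkas' lemma each $\mu^i$ is a nonnegative combination of the $p^j$, so $Y\mu^i\in((\mu^i)^T\hat x)Z$. Therefore

$$u^Ty-\varphi_u(x)\ge\operatorname{tr}\big(R(u)(Y-z^u\hat x^T)^T\big)=-\sum_i(\nu^i)^T\big(Y\mu^i-((\mu^i)^T\hat x)z^u\big)\ge0,$$

and (1) applies. ■

## 3 Reformulation into Finitely Many Convex Problems

We call a block *piecewise aligned* if $D$ is a union of finitely many aligned polyhedra. Every instance is then solved by solving (C) once for each polyhedron. In this section we show that, for tame blocks, no use of auxiliary or integer variables gives a reformulation in any further case.

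### 3.1 Tame blocks and mixed-integer representations

A block is *tame* if $Z$ and $M$ are definable in an o-minimal expansion of the real field. This covers all semialgebraic data, and all data given by finite formulas in polynomials, exponentials and logarithms (Wilkie 1996). We use the following facts (van den Dries 1998, Chapters 1, 3 and 7).

Minima of definable functions over definable sets are definable. A definable subset of a line is a finite union of points and intervals. Finally, given a definable function on $\mathbb R^d$ and a definable set $\Omega\subseteq\mathbb R^d$, there is a partition of $\mathbb R^d$ into finitely many definable *cells* with these properties:

- The set $\Omega$ is a union of cells.
- Each cell is a connected $C^2$ manifold on which the function is $C^2$.
- Dropping the last coordinate gives a partition of $\mathbb R^{d-1}$ into cells, and so on recursively. Each cell is either the graph of a $C^2$ function on its projection, or an open band between two such graphs, where $\pm\infty$ is allowed.

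A set is *mixed-integer convex representable* with $\kappa$ integer variables if it is the projection on some of the real coordinates of $\mathcal C\cap(\mathbb R^d\times\mathbb Z^\kappa)$, with $\mathcal C$ convex. This is the notion of Lubin et al. (2022), except that we do not require $\mathcal C$ to be closed.

A union of at most $2^\kappa$ convex sets is representable with $\kappa$ integer variables: label the sets by distinct vectors in $\{0,1\}^\kappa$ and take the convex hull. Conversely, among any $2^\kappa+1$ points of a set represented with $\kappa$ integer variables, two have integer vectors that agree modulo 2, so their midpoint is in the set. This is the midpoint lemma of Lubin et al. (2022).

### 3.2 The dichotomy

**Theorem 2** *For a tame block the following are equivalent:*

*(a) the block is piecewise aligned;*

*(b) every open ball in $D$ contains an aligned open ball;*

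*(c) $G$ is mixed-integer convex representable;*

*(d) $G$ is a union of countably many convex sets;*

*(e) the feasible set of every instance has at most countably many connected components.*

*If these hold, the maximal aligned sets with nonempty interior are finitely many polyhedra $P_1,\dots,P_N$ that cover $D$ and have disjoint interiors. Every instance then reduces to $N$ problems of type (C) and has at most $N$ components.*

The proof uses the squared distance

$$\Delta(x,y)=\min_{z\in Z}\Delta_z(x,y),\qquad\Delta_z(x,y)=\operatorname{dist}^2\big(y,F(x,z)+K\big).$$

For $x\in D$ it equals $\operatorname{dist}^2(y,\Phi(x))$, and so it vanishes exactly when $(x,y)\in G$. Each $\Delta_z$ is continuously differentiable, with value and gradient jointly continuous in $(z,x,y)$. Hence $\Delta$ is continuous. By the theorem of Danskin (1967), its one-sided derivative in a direction $d$ is the minimum of $\nabla\Delta_z(x,y)^Td$ over the minimizers $z$.

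The function $\Delta$ can fail to be convex through negative curvature or through kinks. The point of the next lemma is that a hypersurface of kinks must be parallel to the $y$-space, so it can be removed by subdividing $D$.

**Lemma 2** *For a tame block, at least one of the following holds:*

*(i) the maximal aligned sets with nonempty interior are finitely many polyhedra that cover $D$ and have disjoint interiors;*

*(ii) on some nonempty open subset of $\Omega=\operatorname{int}D\times\mathbb R^m$, the function $\Delta$ is $C^2$ and its Hessian has a negative eigenvalue at every point.*

**Proof.** Take a cell partition for $\Delta$ and $\Omega$, with the coordinates ordered as $(x,y)$. Suppose (ii) fails. Then the Hessian is positive semidefinite on every open cell in $\Omega$. Let $O\subseteq\operatorname{int}D$ be an open cell of the induced partition of $\mathbb R^n$.

*Step 1: no kinks on cells of codimension one above $O$.* Let $H\subseteq O\times\mathbb R^m$ be such a cell. Its construction has exactly one graph step. Since $O$ is open, this step occurs at some coordinate $y_j$. So $H$ is an open part of a hypersurface $y_j=\theta(x,y_1,\dots,y_{j-1})$, and its tangent space together with the $y_j$-direction spans $\mathbb R^{n+m}$.

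Let $(x,y)\in H$, and let $z$ be any minimizer at this point. The function $\Delta_z-\Delta$ is nonnegative and vanishes at $(x,y)$. Hence the derivative of $\Delta_z$ along $H$ equals that of $\Delta|_H$. Also $\Delta(x,\cdot)$ is differentiable, being the squared distance to a closed convex set, so $\partial\Delta_z/\partial y_j=\partial\Delta/\partial y_j$ at $(x,y)$. These two facts determine $\nabla\Delta_z(x,y)$ independently of the minimizer $z$. By Danskin's theorem, $\Delta$ is differentiable at $(x,y)$ along every line.

*Step 2: $\Delta$ is convex on $B\times\mathbb R^m$ for every open ball $B\subseteq O$.* Fix a direction $d\ne0$. The cells of codimension at least two project along $d$ to a null subset of $d^\perp$, so almost every line parallel to $d$ misses them. By Fubini's theorem, almost every such line meets the cells of codimension one in a null set. That set is definable, hence finite.

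On the part of such a line in $B\times\mathbb R^m$, the function $\Delta$ is differentiable by Step 1. Its second derivative is nonnegative except at finitely many points, so it is convex there. By continuity this holds for all lines parallel to $d$, and $d$ was arbitrary.

*Step 3: each $\varphi_u$ is affine on $O$.* By Step 2 the set $G_B=\{(x,y):x\in B,\ \Delta(x,y)\le0\}$ is convex. Therefore $\varphi_u(x)=\min\{u^Ty:(x,y)\in G_B\}$ is convex on $B$. It is also concave, hence affine. Since $O$ is connected, $\varphi_u$ agrees on $O$ with a single affine function $\ell_{O,u}$.

*Step 4: the polyhedra.* By concavity $\varphi_u\le\ell_{O,u}$ everywhere. Thus

$$P_O=\{x\in D:\varphi_u(x)\ge\ell_{O,u}(x)\ \ \forall u\in K^*\}$$

is closed, convex and aligned, and it contains $O$. The finitely many cells $O$ have dense union in $D$, so the sets $P_O$ cover $D$. Let $P_1,\dots,P_N$ be the distinct ones.

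If an aligned set shares a nonempty open set with $P_j$, then its affine functions are those of $P_j$, so it is contained in $P_j$. It follows that the $P_j$ have disjoint interiors and are the maximal aligned sets with nonempty interior.

Fix $j$. For each $i\ne j$ choose a closed half-space $H_i\supseteq P_j$ whose interior misses $P_i$. The polyhedron $D\cap\bigcap_{i\ne j}H_i$ contains $P_j$. Its interior misses all other $P_i$, and so lies in $P_j$. Taking closures shows that this polyhedron equals $P_j$. ■

**Proof of Theorem 2.** By Theorem 1 and Section 3.1, (a) implies (b), (c) and (e), and the number of components is at most the number of polyhedra. Fixing the integer variables shows that (c) implies (d). By Lemma 2, it remains to show that case (ii) contradicts each of (b), (d) and (e).

If $P$ is an aligned simplex, then $G_P$ is convex. Hence $\Delta(x,y)=\min\{\|y-y'\|^2:(x,y')\in G_P\}$ is convex on $P\times\mathbb R^m$. Under (b), the projection of the open set in (ii) contains a full-dimensional aligned simplex, which is a contradiction.

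Next, case (ii) gives an affinely parametrized segment $(x(t),y(t))$, $t\in[0,1]$, in $\Omega$ and a $\gamma>0$ such that

$$g(t):=\Delta(x(t),y(t))\quad\text{satisfies}\quad g''\le-2\gamma.\tag{5}$$

Let $T\subset[0,1]$ be the Cantor set. For each removed interval $(t_1,t_2)$, take the affine function that agrees with $g$ at $t_1$ and $t_2$. It is below $g$ on $(t_1,t_2)$ and at least $g$ on the rest of $[0,1]$. Let $h$ be the infimum of these affine functions. Their coefficients are bounded, so $h$ is real-valued and concave. Moreover,

$$\{t\in[0,1]:g(t)\le h(t)\}=T.$$

Consider the constraints

$$0\le w\le1,\qquad x=x(w),\qquad\operatorname{dist}^2\big(y(w),y+K\big)\le h(w).\tag{6}$$

They are convex in $(x,y,w)$ and have the required monotonicity in $y$, so they define an instance. For given $w$, the least value of the squared distance is $g(w)$, whether $y$ ranges over $F(x(w),Z)$ or over $\Phi(x(w))$. The feasible values of $w$ therefore form the set $T$.

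Since $T$ is uncountable and contains no interval, the feasible set has uncountably many components, and (e) fails. If (d) held, intersecting each convex piece with (6) and projecting on $w$ would write $T$ as a countable union of convex sets. This is impossible. ■

The feasible set of instance (6) is not a countable union of continuous images of convex sets, so continuous nonlinear substitutions do not help either. For semialgebraic blocks with rational data, condition (b) is a first-order sentence over the reals. All five conditions are then decidable by the theorem of Tarski (1951). Appendix A shows that Theorem 2 fails without tameness.

### 3.3 Approximate reformulations

We call $G'$ an *$\varepsilon$-approximation* if $G\subseteq G'\subseteq\{(x,y):x\in D,\ \Delta(x,y)\le\varepsilon^2\}$.

**Corollary 1** *Consider a tame block with bounded $D$ that is not piecewise aligned. As $\varepsilon\downarrow0$, the least number of integer variables that represents an $\varepsilon$-approximation lies between $\frac12\log_2(1/\varepsilon)-O(1)$ and $n\log_2(1/\varepsilon)+O(1)$. The constants depend on the block.*

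**Proof.** Take $g$ as in (5), put $\rho^2=\max g$ with $\rho\ge0$, and let $\bar y(t)$ be the point of $\Phi(x(t))$ nearest to $y(t)$. Suppose $G'$ uses $\kappa$ integer variables. Apply the midpoint lemma to the points $(x(t),\bar y(t))$ with $t\in\{0,2^{-\kappa},\dots,1\}$. We obtain $t\ne t'$ whose points have their midpoint in $G'$. Then (5), the triangle inequality and the convexity of the squared norm give

$$\frac{\gamma(t-t')^2}{4}\le g\Big(\frac{t+t'}2\Big)-\frac{g(t)+g(t')}2\le2\rho\varepsilon+\varepsilon^2.$$

Since $|t-t'|\ge2^{-\kappa}$, the lower bound follows.

The map $\Phi$ is Lipschitz in the Hausdorff distance because $M$ is bounded. Cover $D$ by $O(\varepsilon^{-n})$ polytopes $P\subseteq D$ on which $\Phi$ varies by at most $\varepsilon/2$, and pick $x_P\in P$. The union of the convex sets $P\times\{y:\operatorname{dist}(y,\Phi(x_P))\le\varepsilon/2\}$ is an $\varepsilon$-approximation. ■

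## 4 Polytopes, Boxes and Ellipsoids

In this section we turn Theorem 2 into rank conditions on the data. All blocks considered here are semialgebraic, hence tame.

### 4.1 Polytopes of coefficient matrices

Let $Z$ be a polytope and let $M$ be affine, so that $\mathcal M=M(Z)$ is a polytope of matrices. The *rank* of an edge $[A,A']$ of $\mathcal M$ is the rank of its direction $A'-A$. An edge is *active* if it is the whole set of minimizers of $A\mapsto u^TA\hat x$ on $\mathcal M$ for some $u\in\operatorname{int}K^*$ and $x\in\operatorname{int}D$.

**Theorem 3** *Such a block is piecewise aligned if and only if every active edge has rank one. In that case, write the directions of all rank-one edges as $\alpha\beta^T$, and cut $\operatorname{int}D$ by the hyperplanes $\{x:\beta^T\hat x=0\}$. The closure of each resulting region is aligned.*

**Proof.** *Necessity.* Let an edge $[A,A']$ with direction $E=A'-A$ of rank at least two be active at $(u^0,x^0)$. On a neighborhood of $(u^0,x^0)$ no other vertex is optimal, so there

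$$\varphi_u(x)=u^TA\hat x+\min\{0,u^TE\hat x\}.\tag{7}$$

We move $(u^0,x^0)$ slightly, keeping $(u^0)^TE\hat x^0=0$, so that $E\hat x^0\ne0$ and $E^Tu^0\ne0$. If $E\hat x^0=0$, the affine space $\{x:E\hat x=0\}$ has codimension $\operatorname{rank}E\ge2$. The space $\{x:(u^0)^TE\hat x=0\}$ has codimension at most one, so we can move $x^0$ within the latter and out of the former. Next, $\ker E^T$ has codimension at least two, so we can move $u^0$ within $(E\hat x^0)^\perp$ and out of $\ker E^T$.

For $x$ near $x^0$, let $u(x)$ be the orthogonal projection of $u^0$ on $(E\hat x)^\perp$. It is close to $u^0$. Hence $x'\mapsto u(x)^TE\hat x'$ is a nonzero affine function that vanishes at $x$. By (7), $\varphi_{u(x)}$ is not differentiable at $x$. So no ball near $x^0$ is aligned, and the block is not piecewise aligned.

*Sufficiency.* If $\operatorname{rank}E\ge2$, the polynomial $u^TE\hat x$ in $(u,x)$ is irreducible. Indeed, by comparing degrees in $u$ and in $x$, a nontrivial factorization would have the form $(u^T\alpha)(\beta^T\hat x)$. Two nonparallel edges of rank at least two thus give coprime polynomials, whose common zeros have dimension at most $m+n-2$. Let $V$ be the union of these finitely many sets of common zeros.

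Let $Q$ be one of the open convex regions in the statement, and fix $d\in\mathbb R^n\setminus\{0\}$. The semialgebraic set $\{(u,x+td):(u,x)\in V,\ t\in\mathbb R\}$ has dimension at most $m+n-1$. So for a dense set of $(u,x)\in\operatorname{int}K^*\times Q$, the line $\{u\}\times(x+\mathbb Rd)$ misses $V$, and $u^T\alpha\ne0$ for every rank-one edge $\alpha\beta^T$.

Take such a pair and a point $x'\in Q\cap(x+\mathbb Rd)$, and consider the face of $\mathcal M$ that minimizes $u^TA\hat x'$. Each of its edges satisfies $u^TE\hat x'=0$. It has no rank-one edge, because $(u^T\alpha)(\beta^T\hat x')\ne0$. It has no two nonparallel edges, because $(u,x')\notin V$. It is not itself an edge of higher rank, by hypothesis. Hence it is a vertex.

A unique optimal vertex is locally constant in $x'$. It is therefore constant on the interval $Q\cap(x+\mathbb Rd)$, and $\varphi_u$ is affine there. By continuity this holds for all $(u,x)\in K^*\times Q$. Since $d$ was arbitrary, the closure of $Q$ is aligned. ■

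In particular, one convex problem suffices whenever every edge has a direction $\alpha\beta^T$ with $\beta^T\hat x\ge0$ on $D$. Separate polytopal columns are the special case in which each $\beta$ is a unit vector.

The restriction to active edges matters. The second set in the introduction has edges of rank two, yet

$$\varphi_u(x)=u^T\bar Ax-\|u\|_\infty\max\{x_1,x_2\},$$

so two aligned polyhedra cover $\mathbb R^2_+$.

### 4.2 Boxes and ellipsoids

The sufficiency of rank one in part (i) below is in substance known for parametric interval systems (Popova 2014).

**Corollary 2** *Assume (4), with $K=\{0\}$ and $M^1,\dots,M^r$ nonzero.*

*(i) Let $Z=[-1,1]^r$. The block is piecewise aligned if and only if $M^l=\alpha^l(\beta^l)^T$ for all $l\in[r]$. In that case, let $N$ be the number of regions into which the hyperplanes $(\beta^l)^T\hat x=0$ cut $\operatorname{int}D$. Then $N$ is the least number of convex sets with union $G$, and $\lceil\log_2N\rceil$ is the least number of integer variables that represents $G$.*

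*(ii) Let $Z$ be the Euclidean unit ball, with $r\ge2$ and $M^1,\dots,M^r$ linearly independent. The block is piecewise aligned if and only if $M^l=\alpha^l\beta^T$ for all $l\in[r]$, with a common $\beta$.*

**Proof.** (i) Here $\varphi_u(x)=u^TM^0\hat x-\sum_l|u^TM^l\hat x|$. A sum of concave functions is affine only if every term is. So a set is aligned if and only if it is aligned for each segment $[-M^l,M^l]$. Such a segment is an active edge of itself, as one sees by taking $u\perp M^l\hat x$. Theorem 3 gives the criterion and shows that the closures of the $N$ regions are aligned.

For the lower bounds, choose $u$ with $u^T\alpha^l\ne0$ for all $l$. In each region choose $x^j$, and choose $y^j\in\Phi(x^j)$ with $u^Ty^j=\varphi_u(x^j)$. Between two of the $x^j$, the function $\varphi_u$ is concave and not affine. By (1), the midpoint of the corresponding pairs $(x^j,y^j)$ is outside $G$. Thus $N$ convex sets are needed, and the midpoint lemma gives $2^\kappa\ge N$.

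(ii) Here $\varphi_u(x)=u^TM^0\hat x-\|R(u)\hat x\|_2$. With a common $\beta$, this is affine on each side of $\beta^T\hat x=0$. Conversely, suppose some open ball is aligned. Equality in the triangle inequality makes the vectors $R(u)\hat x$ on that ball parallel, so $\operatorname{rank}R(u)\le1$ for all $u$.

In a linear space of matrices of rank at most one, all nonzero members have the same column space or all have the same row space. Otherwise two members would differ in both, and their sum would have rank two. A common column space would make the $M^l$ proportional, which is excluded. A common row space gives $\beta$. ■

The third set in the introduction is a box with the rank-two generator $e^1(e^2)^T+e^2(e^1)^T$. By part (i), it violates all conditions of Theorem 2.

## 5 Example: Food Baskets for the World Food Programme

Gorissen et al. (2022, Section 5.2) extend the model of Peters et al. (2021) by letting the nutritional values of some commodities be chosen, separately for each commodity. Let $x\in\mathbb R^n_+$ be the rations of these commodities and $\bar A+z$ their nutrient-by-commodity matrix. Since the nutritional requirements are lower bounds, we take $F(x,z)=-(\bar A+z)x$ and $K=\mathbb R^m_+$. We consider three ways of coupling the adjustments $z$.

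**Application 1: comparable products.** Suppose the adjustments are bounded and satisfy difference constraints as in Example 2. For instance, one product must be enriched at least as much as another. Changing the sign of $F$ and adding a fixed matrix preserve the alignment shown there. A single convex problem (C) is therefore exact.

**Application 2: a budget for each nutrient.** Suppose $0\le z_{ik}\le\bar z_{ik}$ and $\sum_kz_{ik}\le B_i$ for each nutrient $i$, with $B_i\ge0$. This set is a product over the rows, and its edges are parallel to $e^i(e^k)^T$ or $e^i(e^k-e^l)^T$. By Theorem 3, each ordering of the rations defines an aligned polyhedron. At most $n!$ convex problems are needed, however many nutrients there are. If the order of the rations is prescribed, one suffices.

**Application 3: a joint budget.** Take two nutrients and two commodities, with $0\le z_{ik}\le1$ and $\sum_{i,k}z_{ik}\le2$. For $u=x=(2,1)$, the weights $u_ix_k$ of $z_{11},z_{12},z_{21},z_{22}$ are $4,2,2,1$. The optimal face is the edge $z_{11}=1$, $z_{22}=0$, $z_{12}+z_{21}=1$, which has rank two. By Theorems 2 and 3, this block has no exact mixed-integer convex representation.

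## A Tameness cannot be omitted

We construct a block for which $G$ is a union of two convex sets, although no open interval is aligned. Take $D=[0,1]$, $m=2$ and $K=\{0\}$.

Let $(s_j)_{j\ge1}$ be dense in $(0,1)$. Let $\eta_j\ge0$ be nonzero smooth $2\pi$-periodic functions with disjoint supports and $|\eta_j|,|\eta_j'|,|\eta_j''|\le4^{-j}$. Put $\omega(\theta)=(\cos\theta,\sin\theta)$. If $|\tau_j|\le1$ for all $j$, then $h=1+\sum_j\tau_j\eta_j$ is $C^2$ and $h+h''>0$. Hence $h(\theta)$ is the support function, in direction $\omega(\theta)$, of the convex body with boundary $h\omega+h'\omega'$.

Let $h_x$ and $C_x$ be the function and the body for $\tau_j=x-s_j$. The boundary point of $C_x$ at $\theta$ is affine in $x$, so it equals $A_\theta\hat x$ for a $2\times2$ matrix $A_\theta$ that is continuous in $\theta$. Let $Z$ be the convex hull of all matrices $A_\theta$ and $(0,\omega(\theta))$, and let $M(z)=z$. Then $Z$ is compact and $\Phi(x)=\operatorname{conv}(C_x\cup B)$, where $B$ is the unit disk.

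The function $\min\{h_x,1\}$ corresponds to $\tau_j=\min\{x-s_j,0\}$, so it is the support function of a body $W\subseteq C_x\cap B$. Every segment from a point of $C_x$ to a point of $B$ meets $W$. Otherwise, separation would give a direction in which both endpoints exceed $\min\{h_x,1\}$. It follows that $C_x\cup B$ is convex, and therefore

$$G=(D\times B)\ \cup\ \{(x,y):x\in D,\ \omega(\theta)^Ty\le h_x(\theta)\ \ \forall\theta\}.$$

Both sets are convex, so conditions (c) and (d) of Theorem 2 hold. However, if $\eta_j(\theta)>0$ and $u=-\omega(\theta)$, then

$$\varphi_u(x)=-1-\eta_j(\theta)\max\{x-s_j,0\}$$

has a kink at $s_j$. Since the $s_j$ are dense, conditions (a) and (b) fail.
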